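\documentclass{elsart}
\usepackage{natbib, amsmath, amssymb}

\newcommand{\tO}{\tilde O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\tfix}{t_\mathrm{fix}}
\newcommand{\state}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\prf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\begin{frontmatter}

\title{Power-law fixation times for an open set of evolutionary games in finite populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The frequency dependent Moran process is studied for matrix games with more than two strategies. For a generic game of two strategies the fixation time in a population of size $N$ is either of order $N\ln N$ or exponentially large. We show that with six strategies power laws occur robustly. For every $\alpha_0>3/2$ there is an open set of payoff matrices $A$ for which, starting from an open set of initial frequencies, fixation takes $N^{\alpha(A)+o(1)}$ steps with probability tending to one. The exponent $\alpha(A)$ is explicit, varies continuously with the payoffs, and takes the value $\alpha_0$. The cause is a chaotic attractor of the replicator equation which touches the boundary of the simplex. We also give a sufficient condition, valid for any number of strategies, for the mean fixation time to be $O(N\ln N)$.
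\end{abstract}

\end{frontmatter}

\section{Introduction}

The frequency dependent Moran process \citep{Nowak,Taylor} is the standard model of an evolutionary game in a finite population. Without mutations one strategy eventually takes over, so the stability of a mixed population is a question of how long this takes. \citet{AS} answered the question for two strategies. Among $N$ individuals, the mean number of steps in which a single mutant fixates, given that it does, is of order $N\ln N$ for dominance or bistability, and is exponentially large for coexistence. The powers $N^{3/2}$ and $N^2$ appear only on the borders between these cases, where two payoffs are equal.

The same three behaviors are used to classify systems of many species \citep{Cremer,Dobrinevski}. Measured in generations, a logarithmic lifetime is taken to indicate unstable coexistence and an exponential one stable coexistence. A power law is taken to indicate neutral stability, where the deterministic dynamics has a conserved quantity. Exponential lifetimes have been proved in wide generality in the presence of an interior attractor \citep{Faure}. Since a small change of the payoffs destroys a conservation law, this picture suggests that a generic game is either fast or exponentially slow. Power laws with variable exponents are known in other settings: for populations in a random environment \citep{Leigh,Lande}, and for planar diffusions near a network of exact saddle connections \citep{Bakhtin}.

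We show in this paper that the picture is incomplete even for a well mixed population in a constant environment. There are open sets of $6\times6$ payoff matrices for which, from an open set of initial frequencies and with probability tending to one, fixation takes $N^{\alpha+o(1)}$ steps. Every exponent $\alpha>3/2$ occurs, and it is given by a simple formula. To our knowledge this is the first power law for the fixation time of this process which survives all small perturbations of the payoffs. In the opposite direction we find a condition under which the $N\ln N$ upper bound extends to any number of strategies. It implies that for three strategies with hyperbolic equilibria, the largest mean fixation time is either $O(N\ln N)$ or exponentially large.

In our games the frequencies oscillate chaotically, and pass near an unstable equilibrium once in each oscillation. A long stay there drives one strategy to a very low frequency, and the loss of that strategy leads to fixation. The attractor is obtained by adapting the resonant bifurcation of \citet{Robinson89,Robinson00}, which produces attractors of Lorenz type; see also \citet{Nguyen}. Chaos in replicator equations has long been studied by other mechanisms \citep{Arneodo,Peixe}. The use of logarithmic frequencies near a heteroclinic cycle is classical \citep{HS}. So is the analysis of small noise at a saddle \citep{Kifer}, and atypically long stays at saddles are also the source of the power laws of \citet{Bakhtin}. The new steps are to realize such an attractor, with a pure state in its closure, in a matrix game, and to determine how often the finite population comes within the noise level $N^{-1/2}$ of the stable manifold of the saddle.

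The model and the results are stated in Sec.~\ref{model}. In Sec.~\ref{game} we construct the games and derive their return map. In Sec.~\ref{largen} the fixation time is obtained in the large population size limit. The scope of the results is discussed in Sec.~\ref{disco}. The criterion for fast fixation has a short independent proof, which is given in the Appendix.

\section{Model and fixation times}
\label{model}

A game of $n$ strategies is given by a matrix $A=(a_{ij})$ with positive entries. If $N_i$ individuals follow strategy $i$, their fitness is $f_i=(\sum_j a_{ij}N_j-a_{ii})/(N-1)$. In each step a parent is drawn with probability proportional to fitness, and its offspring replaces an individual drawn uniformly. We denote by $\tfix$ the random number of steps until a single strategy is left.

It is convenient to perform the steps in continuous time, at total rate $\sum_iN_if_i$. This rate is of order $N$, so a unit of time corresponds to order $N$ steps. The vector of frequencies $X_t$ then jumps from $x$ to $x+(e_i-e_j)/N$ at rate $Nx_ix_jf_i$. Its deterministic limit is the flow $\phi_t$ of the replicator equation
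\begin{equation}
\label{repl}
\dot x_i=x_ir_i(x)~,\qquad r_i(x)=(Ax)_i-x\cdot Ax~.
\end{equation}

\state{Theorem 1}{For every $\alpha_0>3/2$ there are a nonempty open set $\cU$ of positive $6\times6$ matrices, a nonempty open set $\Omega$ in the interior of the simplex, and a nonconstant analytic function $\alpha$ on $\cU$ taking the value $\alpha_0$, with the following property. For every $A\in\cU$ and $\epsilon>0$, uniformly over initial states in $\Omega$,
\begin{equation}
\Pr\left(N^{\alpha(A)-\epsilon}\le\tfix\le N^{\alpha(A)+\epsilon}\right)\to1\qquad(N\to\infty)~.
\end{equation}
Moreover, with probability tending to one, all six strategies are present during the first $N^{\alpha(A)-\epsilon}$ steps.}

The exponent is $\alpha=1+1/\kappa$, with $\kappa$ given in Eq.~(\ref{kappa}). For the second result we call an equilibrium of (\ref{repl}) mixed if it contains at least two strategies.

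\state{Theorem 2}{Let $n$ be arbitrary and $a_{ij}\ne a_{jj}$ for $i\ne j$. If every mixed equilibrium $p$ satisfies
\begin{equation}
\label{fastcond}
p\cdot Ap<\sum_ip_ia_{ii}~,
\end{equation}
then the mean of $\tfix$ is $O(N\ln N)$, uniformly over all initial states.}

For $n=2$ this hypothesis describes exactly the cases of dominance and bistability. Throughout the paper $c$ and $C$ denote positive constants which may change from line to line.

\section{A game of six strategies}
\label{game}

Let $G,W,K,P,Q,R$ denote both the strategies and their frequencies. With $S=W+K-G$ and $H=\zeta(6Q-4P-2K)$, we define the payoffs
\begin{equation}
\label{payoffs}
\begin{split}
g_G&=0\\
g_W&=kK+S+H+b(R-G)+mG\\
g_K&=-kW-\beta S\\
g_P&=-kW+2S+3(K-P)\\
g_Q&=-kW+S/2+(K-Q)\\
g_R&=\nu(G-R)+\rho S+\xi H~.
\end{split}
\end{equation}
The matrix $A$ is the matrix of these linear forms, made positive by adding a constant to all entries, which does not affect (\ref{repl}). Here $k>0$ is small, $\beta$ is large, $\zeta$ and $\xi$ are close to 1, and $\nu$ is close to $3/14$. We start from $b=m=0$ and $\rho=2+\nu$. The final choice is made in Sec.~\ref{choice}.

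\subsection{Sequence of invasions}
\label{sequence}

We name an equilibrium by the strategies it contains, and put $\sigma=GWR$ and $E=GKPQR$. The flow has the connections
\begin{equation}
\label{network}
\sigma\to WR\to P\to G\to GK\to GKP\to GKPQ\to E\to\sigma~,\qquad \sigma\to G~.
\end{equation}
We call these equilibria nodes. At each node the strategies present are equally frequent, except that $R/W=(\rho-1)/\nu$ at $WR$.

The connections are checked as follows. On the face $\{G,W,R\}$ we have $g_W-g_G=W-G$, and $R$ does not influence the ratio $W/G$. Thus $\sigma$ is a saddle. Since $g_R-g_W=(1+\nu)W-\nu R-G$, its two unstable branches tend to $WR$ and to $G$. On the face $\{W,R,P\}$ we have $g_P-g_W=(1-k)W+(4\zeta-3)P$, so $P$ eliminates $W$, and then $g_R<g_P$. When $W$ is absent, $G$ dominates $P$ on their edge, and the next four connections are segments on which $K,P,Q,R$ in turn grow logistically. Each of these connections ends at a hyperbolic sink of the face containing it. Hence they all persist under small changes of $A$.

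The remaining connection $E\to\sigma$ runs through the interior, along the line
\begin{equation}
\label{line}
(G,W,K,P,Q,R)\propto(1,\,w,\,1-w,\,1-w,\,1-w,\,1)~,\qquad 0<w<1~.
\end{equation}
On it $S=H=0$. The line is invariant whenever $m=0$, and $\dot w=kw(1-w)$ in the time variable $\int G\,dt$. In the same time variable the eigenvalues at $E$ are $k,-\beta,-3,-1,-\nu$. The slowest stable mode is the last one, in which only $R/G$ deviates. For a general nearby matrix we write $-\nu_E$ for this eigenvalue in the original time. The node $\sigma$ is hyperbolic, with a single positive eigenvalue $\lambda$.

Let $u$ be a smooth coordinate near $\sigma$ which vanishes on its stable manifold and is positive on the side of $WR$. Consider an orbit which approaches $\sigma$ near the line (\ref{line}) with $|u|=e^{-\ell}$, where $\ell$ is large. To leading order it stays near $\sigma$ for a time $\ell/\lambda$. Near each node the logarithms of the frequencies change linearly, and each later stay ends when a rare strategy catches up with the residents. This computation is carried out in Table~\ref{tab} and justified in Lemma 1. The orbit follows (\ref{network}), and at the end of every stay all the other rare strategies are strictly behind. Therefore the sequence is the same for all nearby matrices.

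\begin{table}
\begin{center}
\small
\begin{tabular}{ll|c|c|c}
 & Node & $(g_W,g_K,g_P,g_Q,g_R)$ & Duration & $Y$ at the end\\
\hline\hline
 & $\sigma$ & $(0,-k,-k,-k,0)$ & $1$ & $-k(0,1,1,1,0)$\\
\hline
$u>0$ & $WR$ & $(1,-k-\beta,2-k,\frac12-k,1)$ & $\theta$ & $\theta(1,-1-\beta,1,-\frac12,1)$\\
 & $P$ & $(-4,0,-3,0,-4)$ & $\theta/3$ & $-\theta(\frac13,1+\beta,0,\frac12,\frac13)$\\
 & $G$ & $(-1,\beta,-2,-\frac12,-2)$ & $\theta+\theta/\beta$ & $\approx-k(\frac43,0,2,1,\frac73)$\\
 & $GK$ & $(k-2,0,3,1,\nu-2)$ & $\approx2k/3$ & $\approx-k(\frac83,0,0,\frac13,\frac{11-2\nu}3)$\\
 & $GKP$ & $(k-6,0,0,1,\nu-6)$ & $\approx k/3$ & $\approx-k(\frac{14}3,0,0,0,\frac{17}3-\nu)$\\
\hline
$u<0$ & $G$ & as above & $k/\beta$ & $-k(\frac1\beta,0,1+\frac2\beta,1+\frac1{2\beta},\frac2\beta)$\\
 & $GK$ & as above & $\approx k/3$ & $\approx-k(\frac23,0,0,\frac23,\frac{2-\nu}3)$\\
 & $GKP$ & as above & $\approx2k/3$ & $\approx-k(\frac{14}3,0,0,0,\frac{14}3-\nu)$\\
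\hline
 & $GKPQ$ & $(k,0,0,0,\nu)$ & $O(k)$ & $\approx-k(\frac{14}3,0,0,0,0)$\\
 & $E$ & $(k,0,0,0,0)$ & $\approx14/3$ & $0$\\
\hline
\end{tabular}
\end{center}
\caption{The two routes from $\sigma$ back to $\sigma$, for $\zeta=\xi=1$, with $\theta=k/(1-k)$. The vector $Y$ consists of $\ell^{-1}\ln(x_i/G)$ for $i=W,K,P,Q,R$. Payoffs are divided by the frequency of the first strategy in the name of the node, and times are multiplied by this frequency and divided by $\ell$. Thus $Y$ changes by the product of payoff and duration. The sign $\approx$ means up to a factor $1+O(k+1/\beta)$.}
\label{tab}
\end{table}

Two kinds of exponents can be read from the table. First, for $u>0$ the frequency of $K$ falls to order $u^\kappa$ at the end of the stay at $WR$, where
\begin{equation}
\label{kappa}
\kappa=\frac1\lambda\left[\frac{r_P(\sigma)\,r_K(WR)}{r_P(WR)}-r_K(\sigma)\right].
\end{equation}
For $b=m=0$ this equals $(2+\beta)\theta$. All other frequencies, and also that of $K$ for $u<0$, stay above $c|u|^{7k}$.

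Second, during the stay at $E$ the slowest mode contracts by a factor of order $|u|^{s_\pm}$, where $\pm$ is the sign of $u$. To find $s_\pm$ for $b=m=0$, let $I_f=\ell^{-1}\int f\,dt$ over the whole route, to leading order. Since $Y$ returns to zero, each payoff in (\ref{payoffs}) integrates to zero. The rows $K,P,Q,W$ give
\[
I_S=-kI_W/\beta~,\qquad I_H=-k\chi I_W~,\qquad I_K=(\chi+1/\beta)I_W~,
\]
with $\chi=\zeta(14+1/\beta)/3$. The last row gives $\nu I_R=\nu(I_W+I_K-I_S)+\rho I_S+\xi I_H$. For $u<0$ we have $I_W=1$ and $\nu I_R=\nu+s_-$. For $u>0$ we have $I_W=1+\theta$ and $\nu I_R=\nu+\theta(\rho-1)+s_+$. Hence
\begin{equation}
\label{spm}
s_-=\nu\Big(\chi+\frac{1+k}\beta\Big)-\frac{\rho k}\beta-\xi k\chi~,\qquad
s_+=s_-+\theta(s_-+\nu+1-\rho)~.
\end{equation}
Both exponents equal 1 when
\begin{equation}
\label{reson}
\rho=2+\nu~,\qquad \nu=\frac{1+2k/\beta+\xi k\chi}{\chi+1/\beta}\approx\frac3{14}~,
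\end{equation}
and the Jacobian of $(s_-,s_+)$ with respect to $(\nu,\rho)$ is $-\theta(\chi+1/\beta)\ne0$.

\subsection{Return map}

Take a section $\Sigma$ transverse to the line (\ref{line}), close to $\sigma$. On $\Sigma$ we use coordinates $Z=(u,z)\in\mathbb R\times\mathbb R^3$, depending smoothly on $A$, such that the unstable manifold of $E$ meets $\Sigma$ at $(\mu,0)$. The number $\mu=\mu(A)$ vanishes in the family (\ref{payoffs}) when $m=0$. Let $F=(F_u,F_z)$ be the return map to $\Sigma$, and write $s=s_\pm(A)$ according to the sign of $u$. For $m=0$ let $U(t)$ be the solution of the equations linearized transversally to the line which is asymptotic, as $t\to-\infty$, to the slowest stable mode of $E$.

\state{Lemma 1}{Let $A'$ be a matrix (\ref{payoffs}) with $m=0$, close to those of Sec.~\ref{sequence}. For $(A,u,z)$ near $(A',0,0)$ and $u\ne0$ the orbit follows the route of Table~\ref{tab}, and its times and logarithmic frequencies differ by $O(1)$ from their leading order values for $A$. As $(A,u,z)\to(A',0,0)$,
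\begin{equation}
\label{cusp}
\begin{split}
&F=(\mu,0)+|u|^s(V_\pm+o(1))~,\\
&u\,\partial_uF=s|u|^s(V_\pm+o(1))~,\qquad \partial_zF=O(|u|^s)~.
\end{split}
\end{equation}
The vectors $V_\pm$ depend continuously on $A'$. They are nonzero multiples, with the same sign, of the value of $U$ on $\Sigma$.}

\prf Near a node $\bar x$ we use a \emph{logarithmic chart} $(y,v)$. Here $y$ lists the logarithms of the rare frequencies, and $v$ consists of smooth coordinates along the stable directions in the face of $\bar x$. Near $\sigma$ we have $\dot u=\lambda(x)u$ with a smooth function $\lambda(x)$ satisfying $\lambda(\sigma)=\lambda$, and we include $\ln|u|$ in $y$. At $\sigma$ and at $E$ we choose $v$ to vanish on the unstable manifold. In each chart the vector field is a smooth function of $e^y$ and $v$, so its Jacobian is
\begin{equation}
\label{jac}
\begin{pmatrix}0&*\\0&J\end{pmatrix}+O(|x-\bar x|)~,
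\end{equation}
where $J$ is a stable matrix.

Place a section on each connection, and argue by induction along the route. Suppose that the orbit crosses a section at time $t_1$, close to the connection, and that the rare coordinates have their predicted logarithms up to a constant plus $o(1)$. It then enters a small neighborhood of the next node. There $v$ is contracted, and each $y_i$ has its predicted slope up to $O(|x-\bar x|)$. The inequalities in Table~\ref{tab} are strict, so the predicted coordinate is the first to become large. The orbit thus reaches the next section, at a time $t_2$, and in between
\begin{equation}
\label{tails}
|x(t)-\bar x|\le C\big(e^{-c(t-t_1)}+e^{-c(t_2-t)}\big)~.
\end{equation}
The errors in the slopes therefore have bounded integrals. These integrals converge, by dominated convergence, because the two ends of the orbit segment converge to the two connections. This completes the induction.

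Next we use a consequence of the variation of constants formula. Consider a linear system whose constant part is stable apart from a semisimple zero eigenvalue, and whose remaining part is bounded as in (\ref{tails}). Its propagators are bounded independently of $t_2-t_1$. If $t_2-t_1\to\infty$ and the coefficients converge near both ends, then the propagator from $t_1$ to $t_2$ converges, and the limit factors through the zero eigenspace. By (\ref{jac}) this applies to the variational equation at every node. So the map from $(\ell,z)$ to the entrance of the chart at $E$ has a convergent derivative.

At $E$ take $y=\ln W$ as the independent variable. Then $dv/dy=B(v,e^y)v$, and the leading eigenvalue of $B(0,0)$ is $-\nu_E/r_W(E)$, which is simple. Apply the same linear fact, after subtracting this eigenvalue, to this equation and to its variational equation. It shows that the exit value of $v$ and its first derivatives converge after division by $|u|^s$. The limit of the exit value is a multiple of $U$. The factor is a positive constant times the coefficient of the slowest mode in the connection $GKPQ\to E$. This coefficient is common to both routes, and it is nonzero because only $R/G$ varies along that connection.

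Passing to $\Sigma$ gives the first and third formulas in (\ref{cusp}), and shows that $|u|^{-s}u\,\partial_uF$ converges. Integration from $u=0$ identifies the limit. Since the convergence is joint in $(A,u,z)$, the limits are continuous in $A'$.\done

\subsection{Choice of the payoffs}
\label{choice}

Put $\kappa_0=1/(\alpha_0-1)<2$. Choose $k$ small, with $7k\alpha_0<1/10$, and determine $\beta$ from $(2+\beta)\theta=\kappa_0$. Let $-a_\pm$ be the $u$-component of $V_\pm$. We show that $m$ controls $\mu$, and that $b$ controls $a_\pm$.

Scale the frequencies so that $G=1$ and use the time $\int G\,dt$. Coordinates transverse to the line are $S$, $p=\ln(P/K)$, $q=\ln(Q/K)$ and $r=\ln R$. To first order in these variables and in $m$, we have $H=\zeta(1-w)(6q-4p)$ and
\begin{equation}
\label{lin}
\begin{split}
\dot S&=[w-\beta(1-w)]S+w(H+br+m)\\
\dot p&=(2+\beta)S-3(1-w)p\\
\dot q&=(\tfrac12+\beta)S-(1-w)q\\
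\dot r&=-\nu r+\rho S+\xi H~.
\end{split}
\end{equation}
Let $\psi(t)$ be the solution of the adjoint homogeneous system which decays, as $t\to+\infty$, at the rate of the unstable eigenvalue of $\sigma$. Variations within the stable manifold of $\sigma$ grow at most linearly in these coordinates. So $\psi$ annihilates them, and on $\Sigma$ it is a nonzero multiple of $du$.

For $b=0$ we have $\psi_r=0$, and $\psi$ does not depend on $\nu,\rho,\xi$. We normalize it by $e^t\psi\to(1,0,0,0)$ as $t\to+\infty$. Then $\psi=O(e^{-|t|})$, and
\[
\Phi(x)=\int_{-\infty}^\infty\psi_S(t)\,w(t)\,e^{-xt}\,dt
\]
is analytic for $|x|<1$. The parameter $\zeta$ enters the equation for $\psi$ only through the integrable coefficient $w(1-w)$. Hence the Volterra series for $\psi$ converges for all complex $\zeta$, and $\Phi(0)$ is an entire function of $\zeta$. At $\zeta=0$ the equation for $\psi_S$ is scalar, so $\psi_S>0$ and $\Phi(0)>0$. We can therefore fix $\zeta$ arbitrarily close to 1 with $\Phi(0)\ne0$. The value of $\nu$ in (\ref{reson}) is strictly increasing in $\xi$, so we can then fix $\xi$ arbitrarily close to 1 with $\Phi(\nu)\ne0$.

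Along a solution of (\ref{lin}), the derivative of $\psi\cdot(S,p,q,r)$ is $m\psi_Sw$. Integrating it along the unstable manifold of $E$ and along the stable manifold of $\sigma$ shows that, at $b=0$, $\partial\mu/\partial m$ is a nonzero multiple of $\Phi(0)$. Together with (\ref{kappa}) and (\ref{spm}) this shows that
\begin{equation}
\label{diffeo}
(m,\nu,\rho,\beta)\mapsto(\mu,s_+,s_-,\kappa)
\end{equation}
is a local diffeomorphism, for $b=0$ and hence for small $b$. For each small $b$ we keep $m=0$ and adjust $\nu,\rho,\beta$ so that its value is $(0,1,1,\kappa_0)$.

For $b=0$ the solution $U$ is $U_0=(0,0,0,e^{-\nu t})$. For small $b$ the function $\psi\cdot U_0$ has derivative $-b\psi_Swe^{-\nu t}$. It tends to zero at $+\infty$ and to the constant $\psi\cdot U$ at $-\infty$. Thus $\psi\cdot U=b\Phi(\nu)+o(b)$. By Lemma 1, a small $b$ of the appropriate sign gives $0<a_\pm<1$. We fix this $b$, call the resulting matrix $A'$, and rescale $z$ so that the $z$-component of $V_\pm$ has norm at most $a_\pm/20$.

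Finally we use (\ref{diffeo}) to choose a matrix with $\kappa=\kappa_0$, with $\mu>0$ small, and with $a_\pm\mu^{s_\pm-1}=3/2$. Then $s_\pm<1$, and the matrix tends to $A'$ as $\mu\to0$. Equation (\ref{cusp}) becomes
\[
F_u=\mu-\big(\tfrac32+o(1)\big)\,\mu\,|u/\mu|^{s}~.
\]
Hence, for $\mu$ small enough, $F$ maps the box $\cB=\{|u|\le1.2\mu,\ |z|\le\mu\}$ into a compact subset of its interior, and on a neighborhood of $\cB$
\begin{equation}
\label{hyp}
\begin{split}
&|\partial_uF_u|\ge1.4~,\qquad c|u|^{s-1}\le|\partial_uF_u|\le C|u|^{s-1}~,\\
&|\partial_uF_z|\le|\partial_uF_u|/10~,\qquad |\partial_zF|\le1/100~.
\end{split}
\end{equation}
Lemma 1 allows arbitrary matrices near $A'$, so all this holds on an open ball $\cU$ of $6\times6$ matrices around the chosen one. Writing $\gamma=1/\kappa$, we may also assume on $\cU$ that
\begin{equation}
\label{expo}
\max(1/2,\kappa/2)<s_\pm<1~,\qquad \gamma>1/2~,\qquad 7k(\gamma+1)<1/10~.
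\end{equation}
The function $\alpha=1+\gamma$ is analytic and nonconstant on $\cU$ and takes the value $\alpha_0$. We take for $\Omega$ a small ball just upstream of the center of $\cB$, shrinking $\cU$ if necessary.

\section{Large $N$ limit}
\label{largen}

Fix $A\in\cU$ and a small $\eta>0$ with $\gamma-\eta>1/2$, and put $\delta=N^{-1/2}$. We write $a\lesssim b$ or $a=\tO(b)$ if $|a|\le(\ln N)^Cb$. The power of the logarithm may depend on the small exponents introduced below, whereas in expressions such as $N^{C\epsilon}$ the constant depends only on $A$. Events whose probability is smaller than every power of $N$ are discarded without comment, since only polynomially many of them will occur.

A martingale starting at zero, with jumps at most $J$ and predictable quadratic variation at most $\Gamma$, reaches the absolute value $a$ with probability at most $2\exp[-a^2/(2\Gamma+2aJ)]$ \citep[Appendix B]{Shorack}. By Dynkin's formula, up to time $\ln^2N$ any smooth function of $X_t$ therefore obeys the integrated replicator equation with error $\tO(\delta)$. For $\ln x_i$ the error is $\tO(\delta/\sqrt{x_{\min}})$, as long as $x_i\ge x_{\min}\ge N^{-1+c}$. Taking dyadic values, we may assume this for all such $x_{\min}$ at once.

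We also need a normal approximation over logarithmic times.

\state{Lemma 2}{There is $c_0>0$ with the following property. Let $X_0=x$, $1\le h\le c_0\ln N$, and let $f$ have bounded $C^2$ norm. Put $f^t=f\circ\phi_{h-t}$ and
\[
\Gamma=\int_0^h\sum_{i\ne j}\Big[x_ix_j(Ax)_i(\partial_if^t-\partial_jf^t)^2\Big]_{\phi_t(x)}dt~.
\]
If $\Gamma\ge c$, then the distribution function of $f(X_h)-f(\phi_h(x))$ differs by at most $N^{-1/10}$ from the centered normal one with variance $\delta^2\Gamma$.}

\prf By Gronwall's inequality the $C^2$ norm of $f^t$ is at most $N^{Cc_0}$, and $|X_t-\phi_t(x)|\le\delta N^{Cc_0}$. So $f^t(X_t)$ is a martingale up to a drift $O(N^{-1+Cc_0})$. Its jumps are $O(N^{-1+Cc_0})$, and its predictable quadratic variation is $\delta^2[\Gamma+O(\delta N^{Cc_0})]$. By \citet{Haeusler}, the distribution function of the final value of a square integrable martingale $\mathcal M$ starting at zero differs from the standard normal one by at most $C\big(\mathbb E\sum|\Delta\mathcal M|^4+\mathbb E|\langle\mathcal M\rangle-1|^2\big)^{1/5}$. After normalization this is $O(N^{-1/5+Cc_0})$.\done

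\subsection{A single loop}

A \emph{loop} is the evolution from a crossing of $\cB$ to the next crossing of $\Sigma$, after the passage near $E$. We extend the coordinates $Z=(u,z)$ to a neighborhood of $\Sigma$ as constants along flow lines, and use them to record the state at a crossing.

Let a loop start at time 0 from $Z=(u,z)$. Let $T$ be the first time when $|u(X_t)|$ reaches a small fixed value, or $\ln^2N$ if this is earlier. Put
\[
L_t=\int_0^t\lambda(X_{t'})\,dt'~,\qquad \tilde u=e^{-L_T}u(X_T)~.
\]
Thus $\tilde u$ is the initial value of $u$ corrected for the noise. Solving the equation for $u$ backward from $T$, and the contracting equations for the other coordinates forward from 0, we obtain (\ref{tails}) up to an error $\tO(\delta)$, and
\begin{equation}
\label{linger}
u(X_t)=\tilde u\,e^{L_t}+\tO(\delta)~,\qquad L_t=\lambda t+O(1)\qquad(0\le t\le T)~.
\end{equation}
In particular $\tilde u=u+\tO(\delta)$. We call the loop \emph{ordinary} if $|\tilde u|\ge N^{-\gamma+\eta}$, and \emph{critical} otherwise.

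\state{Lemma 3}{If the loop is ordinary, or if $\tilde u\le-N^{-\gamma-1}$, then no strategy is lost, and the population returns to $\cB$ in time $O(\ln N)$, at the point}
\begin{equation}
\label{step}
Z'=F(\tilde u,z)+\tO(\delta)~.
\end{equation}

\prf Let $x(t)$ be the orbit of $(\tilde u,z)$. Its frequencies exceed $c|\tilde u|^{\kappa'}$, where $\kappa'=\kappa$ for $\tilde u>0$ and $\kappa'=7k$ for $\tilde u<0$. Put $\delta_1=\delta|\tilde u|^{-\kappa'/2}$, which is at most a negative power of $N$. As long as the frequencies of $X_t$ exceed half of this lower bound, $X_t$ obeys the integrated equation in the logarithmic charts with error $\tO(\delta_1)$. Near $\sigma$ we use $\ln|\tilde u|+L_t$ in place of $\ln|u(X_t)|$. By (\ref{linger}) this changes the vector field by only $\tO(\delta)$, and the two agree at time $T$. The propagators of the variational equation are bounded in these charts, as shown for Lemma 1, and so are the second derivatives of the field. Variation of constants shows that $X_t$ stays within $\tO(\delta_1)$ of $x(t)$ in the charts during the whole loop.

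Near $E$ we have $\dot v=B(x)v$, and since $v$ is smooth, $X_t$ obeys this equation with error $\tO(\delta)$. The coefficients along $X_t$ and along $x(t)$ differ by $\tO(\delta_1)$, as do the initial values and the exit times. Both propagators are $O(e^{-\nu_Et})$. So the exit values of $v$ differ by $\tO(\delta_1|\tilde u|^s+\delta)$. This is $\tO(\delta)$ because $s>\kappa'/2$.\done

\state{Lemma 4}{Let $N^{-\gamma-1}\le r\le\delta$ and $\epsilon>0$.\\
{\rm(a)} $\Pr(|\tilde u|\le r)\lesssim r/\delta$.\\
{\rm(b)} If $|u|\le N^{-\epsilon}$, then the probability that the loop is ordinary, that $\tilde u$ has the sign $\pm$, and that $u'$ lies in a given interval of length $\tO(\delta)$, is $\tO\big(\max(|u|,\delta)^{1-s_\pm}\big)$.\\
{\rm(c)} If $|u|\le\delta$ and $r\le\delta N^{-\epsilon}$, then $\Pr(r\le\tilde u\lesssim r)\gtrsim r/\delta$.}

\prf Let $I$ be an interval of length $r\in[N^{-C},\delta]$ whose points have modulus $\tO(N^{-\epsilon'}r/\delta)$, for some $\epsilon'>0$. We claim that $\Pr(\tilde u\in I)\lesssim r/\delta$. Put $t_1=\lambda^{-1}\ln(\delta/r)$. Divide $[0,t_1]$ into a bounded number of equal pieces, whose length $h$ is at most a small multiple of $\epsilon'\ln N$. We may assume $h\ge1$, since otherwise the claim is trivial. If $\tilde u\in I$, then (\ref{linger}) shows that $T>t_1$, and that at each division point
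\[
u(X_t)\in e^{L_t}I+\tO(\delta)~.
\]
This is an interval of length $\tO(\delta)$ at distance $\tO(N^{-\epsilon'})$ from zero. Given the history up to one division point, the value of $L$ at the next is determined up to $\tO(\delta e^{Ch})$. So the position of the next interval is determined up to $\delta$. Lemma 2 applies to $f=u$ with $\Gamma$ of order $e^{2\lambda h}$, because $du$ does not vanish along the face $\{G,W,R\}$, where the noise is nondegenerate. Each piece thus contributes a factor $\tO(e^{-\lambda h})$, and the claim follows.

Part (a) is a special case. In (b) put $\varrho=\max(|u|,\delta)$. By (\ref{hyp}) and (\ref{step}), $\tilde u$ is confined to an interval of length $\tO(\delta\varrho^{1-s})$ whose points are $\tO(\varrho)$. The claim applies with $r=\delta\varrho^{1-s}$, since $\varrho\delta/r=\varrho^s$.

For (c) use the same division. Require $|u(X_t)|\le\delta$ at the inner division points, and $u(X_{t_1})\in[\delta\ln^CN,2\delta\ln^CN]$ with $C$ large. Each target lies within a bounded number of standard deviations of the center of the normal approximation. So each piece succeeds with probability at least $ce^{-\lambda h}$, and (\ref{linger}) then gives $r\le\tilde u\lesssim r$.\done

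\subsection{Close approaches to the saddle}

A critical loop requires $|u|\lesssim\delta$. We now show that such approaches occur with frequency $\delta N^{o(1)}$.

By (\ref{hyp}), the derivative $DF$ maps the cone $|dz|\le|du|$ into the cone $|dz|\le|du|/5$, and multiplies $|du|$ by at least $|\partial_uF_u|-0.01\ge1.39$. Call a covector $\pi=(1,\pi_z)$ \emph{normalized} if $|\pi_z|\le1$. Then $\pi\,DF$ is a multiple of a normalized covector with $|\pi_z|\le1/5$. It follows that the norm of any product of matrices $DF$ is comparable to the expansion of any vector in the cone. In particular, if a product is cut in two, its norm is comparable to the product of the two norms. Since a loop lasts a time $O(\ln(1/|u|))$, Gronwall's inequality also gives $\|D^2F\|\le C|u|^{-C}$.

A \emph{trajectory} is a sequence $Z_i=(u_i,z_i)$, with numbers $\tilde u_i=u_i+\tO(\delta)$, which satisfies (\ref{step}) at each step. Its \emph{signs} are those of the $\tilde u_i$. Orbits of $F$ are trajectories, and so is the population during ordinary loops. Let $\hat Z_i$ be $(\tilde u_i,z_i)$, with $|\tilde u_i|$ increased to $\delta$ if it is smaller. We define the expansion
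\[
\Lambda_{ij}=\|DF(\hat Z_{j-1})\cdots DF(\hat Z_i)\|\ge1.39^{\,j-i}~.
\]

\state{Lemma 5}{Let two trajectories have the same signs for $i<M$, and let their differences $\Delta_i$ satisfy $|\Delta_0|\lesssim\delta$.\\
{\rm(a)} If $\Lambda_{0M}\le C\delta^{-1}N^{-\omega}$ along the first one, where $\omega>0$, then $|\Delta_i|\lesssim\delta\Lambda_{0i}$ for $i\le M$.\\
{\rm(b)} If $|\pi\cdot\Delta_M|\lesssim\delta$ for a normalized $\pi$, then $|\Delta_i|\lesssim\delta$ for $i\le M$.}

\prf (a) Take $\epsilon$ much smaller than $\omega$, and argue by induction on $i$. If $|u_i|\ge N^{-\epsilon}$, then
\[
\Delta_{i+1}=DF(\hat Z_i)\big(\Delta_i+\tO(\delta)\big)+\tO\big(\delta+N^{C\epsilon}|\Delta_i|^2\big)~.
\]
There are $O(\ln N)$ steps, so a run of such steps gives the stated bound. The quadratic terms are smaller by a factor $\tO(N^{C\epsilon-\omega})$. If $|u_i|<N^{-\epsilon}$, then (\ref{hyp}) and the concavity of $|u|^s$ give $|\Delta_{i+1}|\lesssim\Lambda_{i,i+1}(|\Delta_i|+\delta)$. Each step of this kind expands by a fixed power of $N$, so their number is bounded.

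(b) Let $\Delta^u_i$ and $\Delta^z_i$ be the norms of the two components. By (\ref{hyp}),
\[
1.4\,\Delta^u_i\le\Delta^u_{i+1}+\Delta^z_i/100+\tO(\delta)~,\qquad
\Delta^z_{i+1}\le\Delta^u_{i+1}/10+\Delta^z_i/50+\tO(\delta)~.
\]
Also $\Delta_M^u\le\Delta_M^z+\tO(\delta)$. Taking maxima over $i$ gives $\max\Delta^u\le\max\Delta^z+\tO(\delta)$, and then $\max\Delta^z\lesssim\delta$.\done

\state{Lemma 6}{There is $\epsilon_0\in(0,1/20)$ such that the following holds. If the population starts at $Z$, $M\ge1$, $\Lambda=\|DF^M(Z)\|\le N^{\epsilon_0}$ and $\pi$ is normalized, then the distribution function of $\pi\cdot(Z_M-F^M(Z))$ is within $O(N^{-1/10})$ of a centered normal one, with standard deviation between $c\delta\Lambda$ and $\tO(\delta\Lambda)$.}

\prf By (\ref{hyp}) and $s<1$, the $M$ loops of the orbit last a time $h\le C\ln\Lambda$. For small $\epsilon_0$ we can apply Lemma 2 to $f=\pi\cdot Z$, cut off away from $\Sigma$. The population crosses $\Sigma$ at a time $h+O(N^{-1/3})$, and over so short an interval $f(X_t)$ changes by only $\tO(\delta N^{-1/6})$. The first unit of time, spent in a compact part of the interior, contributes at least $c\Lambda^2$ to $\Gamma$. The upper bound on the standard deviation follows from Lemma 5(a). The signs agree there because $|u|\ge N^{-C\epsilon_0}$ along the orbit.\done

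\state{Proposition 7}{For every $\omega>0$ there is $C$ such that, for any start in $\cB$, any $M\ge C\ln N$ and any interval $J$ of length $\delta$,
\[
\Pr(u_M\in J,\ \mbox{loops $0,\dots,M-1$ are ordinary})\le\delta N^\omega~.
\]}

\prf All events below include the condition that the loops are ordinary. We first show that for any start and any $1\le\Theta\le\delta^{-1}N^{-\omega}$,
\begin{equation}
\label{window}
\Pr(u_M\in J,\ \Theta\le\Lambda_{0M}<2\Theta)\lesssim1/\Theta~.
\end{equation}
Consider all trajectories in this event. If the signs of two of them first differ at loop $i$, then Lemma 5(a) gives $|u_i|\lesssim N^{-\omega}$ for both. Such a loop expands by a fixed power of $N$, so each trajectory has a bounded number of them. The tree of sign sequences thus has a bounded number of branch points on every path, and hence a bounded number of leaves.

For each sign sequence fix one reference trajectory. By Lemma 5(b), every trajectory in the event with these signs stays within $\tO(\delta)$ of it. Take $\epsilon$ much smaller than $\epsilon_0$. Cut the reference into a bounded number of pieces, each being either a single loop with $|u_i|<N^{-\epsilon}$, or a block of other loops with total expansion at most $N^{\epsilon_0/2}$. Suppose that the population starts a piece within $\tO(\delta)$ of the reference. The probability that it also ends it within $\tO(\delta)$, with the right signs, is $\tO(1)$ divided by the expansion of the piece. For a single loop this is Lemma 4(b). For a block it is Lemma 6, since by Lemma 5(a) and the bound on $D^2F$ the orbit of the starting point has an expansion comparable to that of the reference. Multiplying these bounds proves (\ref{window}).

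Now suppose that the proposition holds with an exponent $q$ in place of $\omega$. This is trivial for $q=1/2$. Increase $C$, and for a given trajectory let $j$ be the least index with $\Lambda_{jM}\le\delta^{-1}N^{-\omega}$. Then $M-j=O(\ln N)$. If $\max(|u_{j-1}|,\delta)$ lies in $[r,2r)$, then $\Lambda_{j-1,j}\lesssim r^{-1/2}$ by (\ref{expo}), and so $\Lambda_{jM}\gtrsim\delta^{-1}N^{-\omega}r^{1/2}$. For fixed $j$ and fixed dyadic values of $r$ and $\Lambda_{jM}$, apply the hypothesis at loop $j-1$ and (\ref{window}) from loop $j$ on. The probability is
\[
\lesssim\min(1,N^qr)\;\delta N^\omega r^{-1/2}\le\delta N^{\omega+q/2}~.
\]
There are $\tO(1)$ such choices, so $q$ can be replaced by $q/2+2\omega$. After finitely many repetitions $q\le5\omega$, and $\omega$ is arbitrary.\done

\state{Proposition 8}{For every $\omega>0$ there is $C$ such that, for any start in $\cB$, with probability at least $\delta N^{-\omega}$ there is an $M\le C\ln N$ for which $|u_M|\le\delta$ and all earlier loops are ordinary.}

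\prf It suffices to obtain the bound $\delta N^{-C\omega}$ for small $\omega$. Take $\epsilon$ much smaller than $\omega$. Call $Z$ \emph{good} if its orbit under $F$ satisfies $|u|\ge N^{-\epsilon}$ before the first index $j$ at which $\|DF^j(Z)\|\ge\delta^{-1}N^{-\omega}$.

After $C\ln N$ loops the population is at a good point with probability tending to one. Indeed, by Lemma 4(a) and $\gamma-\eta>1/2$, a critical loop is unlikely to occur within $O(\ln N)$ loops. If the point is not good, Lemma 5(a) shows that $|u_i|\le2N^{-\epsilon}$ in one of the next $O(\ln N)$ loops. This is unlikely by Proposition 7 with the exponent $\epsilon/2$.

Let $Z=(u,z)$ be good, and consider the segment $[u-\delta,u+\delta]\times\{z\}$. By Lemma 5(a) and the bound on $D^2F$, the norm of $DF^j$ varies on it by a bounded factor, and it is at most $\delta^{-1}$. The image is a curve tangent to the cone, whose projection to the $u$-axis has length at least $cN^{-\omega}$. As long as the curve misses $\{u=0\}$, remove the hundredth of this length which is nearest to $u=0$, and apply $F$. Each step multiplies the length by at least $1.3$, so the curve meets $\{u=0\}$ after at most $C\omega\ln N$ steps. On each trimmed curve $|u|$ varies by a factor of at most 100. So $\|DF\|$ is at most a constant times the ratio of consecutive lengths, and these steps expand by at most $N^{C\omega}$ in all. We obtain a point $Z^*$ of the segment and an $M=O(\ln N)$ such that the orbit $Z^*_i$ satisfies
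\[
u^*_M=0~,\qquad\|DF^M(Z^*)\|\le\delta^{-1}N^{C\omega}~,\qquad\|DF(Z_i^*)\|\le N^{C\omega}\quad(i<M)~.
\]

Cut this orbit into a bounded number of blocks of expansion at most $N^{\epsilon_0/2}$. Let $\pi_i$ be the normalized multiple of $du\circ DF^{M-i}(Z_i^*)$. At the ends of the blocks we require
\begin{equation}
\label{track}
|\pi_i\cdot(Z_i-Z_i^*)|\le\delta~,\qquad|Z_i-Z_i^*|\lesssim\delta~.
\end{equation}
This holds for $i=0$. Suppose that it holds at the start $i$ of a block which ends at $i'$ and has expansion $\Lambda$. The second derivative of $F^{i'-i}$ is at most $N^{C\epsilon_0}$, so for small $\epsilon_0$ the definition of $\pi_i$ gives $\pi_{i'}\cdot(F^{i'-i}(Z_i)-Z^*_{i'})=O(\delta\Lambda)$. By Lemma 6 the first condition in (\ref{track}) holds at $i'$ with probability $\gtrsim1/\Lambda$. The second then follows from Lemma 5(b). The product over the blocks is $\gtrsim\delta N^{-C\omega}$, and for $i=M$ condition (\ref{track}) gives $|u_M|\le\delta$.\done

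\subsection{Fixation times}

In a critical loop with $\tilde u>0$ the number of $K$ players becomes small. We must show that the population then either recovers or fixates, and is not caught at a mixed equilibrium. We call a loop \emph{decisive} if $N^{-\gamma-1}\le\tilde u\le N^{-\gamma-\eta}$.

\state{Lemma 9}{There is $c_1>0$ such that the following holds for all small $\eta$. Condition on the history of a loop up to time $T$, with $N^{-\gamma-1}\le\tilde u<N^{-\gamma+\eta}$. With probability at least $1-N^{-c_1}$, within time $O(\ln N)$ either $G$ fixates or the population returns to $\cB$. If the loop is decisive, $G$ fixates with probability tending to one.}

\prf Let $x(t)$ be the orbit of $(\tilde u,z)$. It stays near $P$ during an interval $[t_1,t_2]$ of length at least $c\ln N$. On $[T,t_2]$ we have $x_K(t)\le N^{-c}$, and by (\ref{expo}) the other frequencies exceed $cN^{-1/10}$. At time $T$ this lower bound holds for $K$ too, so the population is then close to $x(T)$ in the logarithmic chart.

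Fix a small $\omega>0$, depending only on $A$, and let $\kappa\eta<\omega$. Stop the process if the ratio $N_K(t)/(Nx_K(t))$ exceeds $N^\omega$. Until then the influence of $K$ on the other strategies is at most a negative power of $N$. As in Lemma 3, they follow $x(t)$ up to such an error, and the growth rate of $K$ per individual is $r_K(x(t))$ up to such an error. The ratio is therefore a nonnegative martingale up to a factor $1+o(1)$, and stopping has probability $O(N^{-\omega})$. The same martingale shows that $K$ survives until $t_1$ with probability at most
\begin{equation}
\label{survive}
CNx_K(t_1)+O(N^{-\omega})\le CN\tilde u^\kappa+O(N^{-\omega})~.
\end{equation}
For a decisive loop this tends to zero.

If $K$ is lost, the other strategies follow the route to $G$. There $W,P,Q,R$ all have negative growth rates, and the population remains near $G$ for a time $\ln^2N$. Their expected numbers decay exponentially, so $G$ fixates within time $O(\ln N)$ with probability $1-O(1/N)$.

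It remains to consider survival until $t_1$. By (\ref{survive}) we may assume $N^{-\omega}\le N\tilde u^\kappa\le N^\omega$. Near $P$ the birth and death rates of a $K$ player are bounded, and their difference is at least $c$. Let $f(0)=0$ and $f(j)=1/(j+j_0)$ for $j\ge1$. For a large constant $j_0$, the drift of $f(N_K)$ is at most $-cf(N_K)$. Hence $1\le N_K<N^\omega$ persists for a time $t$ with probability at most $CN^\omega e^{-ct}$. Apart from probability $O(N^{-\omega})$, by time $t_1+C\omega\ln N<t_2$ either $K$ is lost or $N_K\ge N^\omega$.

In the latter case the logarithm of the frequency of $K$ differs from $\ln x_K(t)$ by $O(\omega\ln N)$. The inequalities of Table~\ref{tab} are strict, so for small $\omega$ the orbit through the current state completes the same route. It stays near $E$ for a time at least $c\ln N$, and meets $\Sigma$ at $(\mu,0)+o(1)$, inside $\cB$. Its frequencies exceed $cN^{-1+\omega}$, so the population follows it as in Lemma 3. We may take $c_1=\omega/2$.\done

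\noindent{\it Proof of Theorem 1.} A population started in $\Omega$ reaches $\cB$ in bounded time. Call a \emph{round} the evolution from a state in $\cB$ to the end of the first critical loop. The following bounds are uniform in the starting state.

By Lemma 4(a), each loop is critical with probability $\tO(N^{-\gamma+\eta}/\delta)$, which is a negative power of $N$. A critical loop also requires $|u|\lesssim\delta$. So by Proposition 7, after the first $O(\ln N)$ loops any given loop ends the round with probability at most $N^{-\gamma+3\eta/2}$. With probability tending to one, a round therefore has more than $N^{\gamma-2\eta}$ loops. No strategy is lost during them, and each takes a time at least $c$. This proves the lower bound and the last assertion of the theorem.

Next combine Proposition 8 with Lemma 4(c) for $r=N^{-\gamma-2\eta}$. From any state in $\cB$, with probability at least $N^{-\gamma-3\eta}$ the round ends with a decisive loop within $C\ln N$ loops. Divide the round into consecutive windows of this length. Apart from a negligible event, the round has at most $N^{\gamma+4\eta}$ loops. It reaches each of the first $N^{\gamma-2\eta}/(C\ln N)$ windows with probability at least $1/2$, so it ends with a decisive loop with probability at least $N^{-6\eta}$.

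Follow the population for at most $N^{7\eta}$ rounds, which contain at most $N^{\gamma+11\eta}$ loops. By Lemma 4(a), the probability that one of these has $|\tilde u|<N^{-\gamma-1}$ is $\tO(N^{11\eta-1/2})$. By Lemmas 3 and 9, the probability that some other critical loop leads neither to fixation nor back to $\cB$ is at most $N^{7\eta-c_1}$. Both tend to zero for small $\eta$. Unless $G$ has already fixated, one of these rounds ends with a decisive loop, and the first such loop leads to fixation with probability tending to one.

Each loop lasts a time $O(\ln N)$. Fixation thus occurs at a time between $cN^{\gamma-2\eta}$ and $N^{\gamma+12\eta}$. The number of steps is of order $N$ times larger, and $\eta$ is arbitrarily small. This gives the exponent $\alpha=1+\gamma$.\done

\section{Discussion}
\label{disco}

We have found open sets of games in which fixation is neither fast nor exponentially slow. The exponent has a simple meaning. In about one loop out of $1/u$ the population passes within a distance $u$ of the stable manifold of $\sigma$, and $K$ may then fall to the frequency $u^\kappa$. This is a single individual when $u=N^{-1/\kappa}$. The count remains correct although this distance is far below the noise level $N^{-1/2}$. The chaotic dynamics plays the part which a fluctuating environment plays in the work of \citet{Leigh} and \citet{Lande}.

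A power law for the observed fixation time is therefore not evidence of neutrality or of finely tuned payoffs. Its exponent need not be one of a few universal values, and it can lie on either side of the neutral exponent 2. It also does not depend on the intensity of selection. Replacing $a_{ij}$ by $1-w+wa_{ij}$, with a fixed $w\in(0,1]$, only rescales time in (\ref{repl}), and the proof applies unchanged.

Theorem 1 determines every fixed quantile of the fixation time up to a factor $N^{o(1)}$, but it does not determine the mean. We expect the mean to be dominated by rare runs in which $W$ is lost first and the population is trapped at $E$. The theorem also concerns an open set of initial states rather than all of them, and the sets of matrices we construct are small. The restriction $\alpha>3/2$ enters through Lemma 3 and through the condition $\gamma>1/2$, and we do not know whether it is essential. We also do not know whether four or five strategies suffice.

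\section*{Appendix}

Here we prove Theorem 2. The argument is a discrete version of Liouville's formula for the replicator equation \citep{HS}: under (\ref{fastcond}) the flow expands a suitable volume, while the volume available to a finite population is only polynomial in $N$.

Restrict the game to the strategies currently present, and suppose that there are at least two. We claim that there is a vector $h$ with $\sum_ih_i=-1$ and
\begin{equation}
\label{minimax}
h\cdot Ax+\sum_ia_{ii}x_i\ge c>0
\end{equation}
on the closed simplex. For fixed $x$ the supremum of the left side over $h$ is infinite, unless all $(Ax)_i$ are equal. In that case $x$ is an equilibrium, and it is mixed because $a_{ij}\ne a_{jj}$. The left side then equals $\sum_ia_{ii}x_i-x\cdot Ax>0$. Since the simplex is compact, the minimax theorem gives (\ref{minimax}).

Give the state $(N_i)$ the weight $\mathcal W=\prod_iN_i^{h_i-1}$, and consider the region where all $N_i\ge n_0$. The weighted rate of entering a state of the region minus that of leaving it, divided by its weight, is at most
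\[
\sum_{i\ne j}\frac{N_iN_j}N\left[\Big(1-\frac1{N_i}\Big)^{h_i}\Big(1+\frac1{N_j}\Big)^{h_j}\Big(f_i+\frac{a_{ij}-a_{ii}}{N-1}\Big)-f_i\right].
\]
Expanding and using $\sum_ih_i=-1$, this equals $-h\cdot Ax-\sum_ia_{ii}x_i+O(1/n_0)$. It is at most $-c/2$ for a large constant $n_0$. The transition probabilities $p_t$ of the process killed on leaving the region therefore satisfy $\sum_x\mathcal W(x)p_t(x,y)\le e^{-ct/2}\mathcal W(y)$. The number of states and all ratios of weights are at most $N^C$. So from any state, the probability of remaining in the region up to time $t$ is at most $N^Ce^{-ct/2}$, and the mean exit time is $O(\ln N)$.

Outside the region some strategy has fewer than $n_0$ players. It dies out within unit time with probability at least a positive constant. Hence a strategy is lost after a mean time $O(\ln N)$. Repeating this at most $n-1$ times proves Theorem 2.

We conclude with three strategies, assuming that all equilibria are hyperbolic. Suppose first that some mixed equilibrium is stable within its own face, and take a quadratic Lyapunov function $f$ for it. For small $\epsilon>0$ the process $e^{\epsilon Nf(X_t)}$ is a supermartingale in a shell around the equilibrium within this face. Each attempt to cross the shell outward succeeds with exponentially small probability, so the mean fixation time from the equilibrium is at least $e^{cN}$.

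Otherwise Theorem 2 applies. Indeed, $\sum_ip_ia_{ii}-p\cdot Ap$ is the trace of the Jacobian at $p$ within its face, so (\ref{fastcond}) needs checking only for an interior saddle. By the index theorem \citep[Chapter 13]{HS}, for three strategies the signs of the Jacobian determinants add up to 1 over the equilibria which no absent strategy can invade. A saddle contributes $-1$, so there are at least two sinks. By assumption these are pure states, say 1 and 2. The trace is then $p_1(a_{11}-a_{31})+p_2(a_{22}-a_{32})>0$. Thus for such games the largest mean fixation time over all initial states is either $O(N\ln N)$ or exponentially large.

\end{document}
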